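# Separation Hides the Hierarchy of a Latent Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Hao and Rashtchian cluster data hierarchically by fitting a variational autoencoder with a Gaussian mixture prior and running Ward's method in the latent space. Their recovery guarantee treats the latent vectors as given. We determine the cost of removing this assumption for unit-covariance priors and piecewise affine, bi-Lipschitz decoders, where the latent geometry is known to be identifiable. In the worst case over decoders, accurately learning the distance between two latent means takes about $\exp(u^2/8)$ samples, where $u$ is their single-linkage distance. The lower bound holds at every noise level. The upper bound holds without noise, up to a factor that is polynomial in the model's complexity for a fixed number of clusters and latent dimension. For equal weights, whenever the latent sample can be labeled without error with high probability, small ReLU decoders reduce every method to guessing the hierarchy. Finally, under any fixed positive noise, one hidden layer of width $O(\log^4 n)$ hides the order of the levels of any fixed binary tree mixture from $n$ unlabeled samples.

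## 1 Introduction

A hierarchical clustering has two jobs: it should find the groups in a dataset, and it should arrange them in the right tree. Linkage algorithms do both when the groups are suitably far apart in Euclidean space, which raw data rarely are. Zhao, Hao and Rashtchian [17] therefore embed the data first. They fit VaDE [7], a variational autoencoder with a Gaussian mixture prior, then push the latent clusters apart and run Ward's method.

To explain why this works, they introduce the Binary Tree Gaussian Mixture (BTGM), whose $k$ means encode a tree in $\mathbb R^d$. They prove that Ward's method finds both the clusters and the tree from $n\gtrsim k\log k$ points, provided that the means are $\gtrsim\sqrt d+\sqrt{\log n}$ apart and the scales of successive levels grow fast enough.

This guarantee begins after the embedding has been learned. The natural improvement is an end-to-end theorem: pass the mixture through an unknown decoder, as VaDE assumes, and recover the tree from the decoded points. With infinite data there is no obstacle. Kivva et al. [9] show that a Gaussian mixture prior and an injective piecewise affine decoder are identifiable up to an affine map of the latent space, when the noise law is known. If the components have unit covariance, as we assume throughout, that map is an isometry. The distribution of the data then determines the hierarchy.

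We show that no such end-to-end theorem holds at the sample sizes covered by [17]. For equal weights, let $p$ be the probability that an oracle who sees the latent vectors and means mislabels at least one sample. We construct ReLU decoders of size $O(k^2)$ under which no method can tell which two of three clusters merge first with probability above $1/3+4p$. Thus the separation that makes the clusters exactly recoverable also hides their tree.

We then find the sample size at which the obstruction disappears in the noiseless model. The relevant quantity is the single-linkage distance $u$ between two means. Their Euclidean distance can be learned from $\exp(u^2/8)$ samples, times a factor that is polynomial in the model's complexity when $k$ and $d$ are fixed. Our lower bound has the same leading exponent. For a BTGM with margin $m\ge1$, expansion ratio $2$, latent dimension $\log_2k$ and noiseless decoders of polynomial complexity, the worst-case cost of the tree is
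$$\exp\big((1+o(1))\,m^2k^2/32\big)\qquad\text{as } mk\to\infty .$$
This is doubly exponential in the height of the tree.

Finally, we show that the upper bound cannot extend to noisy decoders. Noise of known variance is harmless for identifiability, because it can be deconvolved. Yet for a fixed BTGM and one-hidden-layer decoders of width $W$ and bounded distortion, it raises the sample cost from polynomial in $W$ to $\exp(\Omega(W^{1/4}))$.

### 1.1 Related Work

The analysis in [17] builds on the study of Ward's method by Großwendt, Röglin and Schmidt [5]. When the mixture is observed directly, separation only helps. Even, Giraud and Verzelen [4] prove exact recovery by single linkage at squared separation of order $\log n+\sqrt{d\log n}$. Chen and Yang [3] locate the threshold for exact recovery, which is $8\log n$ in low dimension. In our setting, the same threshold marks where the hierarchy stops being learnable.

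Unrestricted nonlinear latent models are not identifiable [6, 11]. Our examples lie inside the identifiable class of [9], which is the closest earlier work. That paper compares exactly equal distributions using analyticity and gives no sample bound. Nielsen et al. [14] show, for a different model family, that close distributions can have dissimilar representations. Nelson et al. [13] prove identifiability up to rigid motions with an error governed by the decoder's bi-Lipschitz constant. Wu [15] studies stability for piecewise affine decoders with boundedly many regions. To our knowledge, the dependence of the sample cost on the arrangement of the clusters has not been determined before.

Several ingredients are classical. Connected regions of high density underlie the cluster tree [2]. Lemma 2 adapts Lindsay's moment method for the variance of a mixture [10]; see also Wu and Yang [16], who use moment matching for lower bounds as we do in Theorem 3. Passing from local near-isometries to a rigid motion goes back to John [8].

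## 2 Latent Models and Learning Tasks

**Generative Model.** A model consists of weights $w_1,\dots,w_k$, means $\mu_1,\dots,\mu_k\in\mathbb R^d$, a decoder $f:\mathbb R^d\to\mathbb R^D$ and a noise level $\sigma\ge0$. Each sample is drawn independently as
$$c\sim w,\qquad Z\sim\mathcal N(\mu_c,I_d),\qquad X\sim\mathcal N(f(Z),\sigma^2I_D).$$
We call $c$ the *label* of the sample and $f(\mu_i)$ the *prototype* of component $i$. The model is *noiseless* if $\sigma=0$.

**Decoder Complexity.** The decoder has $P$ *pieces* if $\mathbb R^d$ is covered by $P$ closed convex sets on each of which $f$ is affine. It is *$L$-bi-Lipschitz* if
$$\|z-z'\|/L\le\|f(z)-f(z')\|\le L\|z-z'\|\quad\text{for all }z,z'.$$
For $M\ge100$, a model has *complexity at most $M$* if $k,d,D,P,L,\|f(0)\|$ and all $1/w_i$ and $\|\mu_i\|$ are at most $M$.

**Planted Hierarchies.** The BTGM of [17] has height $h$, margin $m$ and expansion ratio $\alpha>1$. We index its $k=2^h$ equally weighted means by sign vectors $s\in\{\pm1\}^h$:
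$$\mu_s=(s_1a_1,\dots,s_ha_h,0,\dots,0),\qquad a_j=m\alpha^{h-j}.\tag{1}$$
The planted tree splits first on $s_1$, then on $s_2$, and so on.

**Single-Linkage Distance.** For any configuration of means, let $u_{ij}$ be the least $u$ such that a chain of means with steps of length at most $u$ joins $\mu_i$ to $\mu_j$. Write $\mathsf B(z,r)$ for a closed ball. Then $\mu_i$ and $\mu_j$ lie in one connected component of
$$\Omega_\rho=\bigcup_l\mathsf B(\mu_l,\rho)$$
exactly when $u_{ij}\le2\rho$.

**Learners.** An *unsupervised* learner sees only $X_1,\dots,X_n$. An *informed* learner also sees their labels and the $k$ prototypes. Neither is computationally restricted. In particular, lower bounds for either kind apply to VaDE followed by any rescaling and any linkage rule.

## 3 Hiding and Recovering an Embedding

Fix a partition $\Pi$ of $[k]$ into at least two blocks. The *gap* of a configuration $\mu$ is the least distance between means in different blocks. For a block $B$, let $\mu_B$ be the mean with the smallest index in $B$. Put $\ell_i(z)=\frac12\|z-\mu_i\|^2$ and
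$$\lambda_B(z)=\operatorname{clip}_{[0,1]}\Big(\min_{j\notin B}\ell_j(z)-\min_{i\in B}\ell_i(z)\Big).$$
Our first lower bound uses the decoder
$$f_\mu(z)=\Big(z-\sum_{B\in\Pi}\lambda_B(z)\mu_B,\ \ (\lambda_B(z))_{B\in\Pi}\Big)\in\mathbb R^{d+|\Pi|},\tag{2}$$
padded with zeros if $D$ is larger. The quadratic terms in $\lambda_B$ cancel, so $f_\mu$ is a ReLU network with $O(k^2)$ units. On a typical latent vector it reports the block and the position within the block. The locations of the blocks affect the output only in thin layers between them.

### 3.1 Recovering the embedding by fitting masses

Let $\mathcal F$ be the class of sets $\{x\in\mathbb R^D:p(x)\le0,\ p'(x)\le0\}$, where $p,p'$ are polynomials of degree at most two. It contains the image of any ball under an injective affine map: one polynomial cuts out the affine hull, and the other cuts out an ellipsoid in it. Given $k,d,M$ and the absolute constant $C_0$ of Lemma 1, our unsupervised learner proceeds as follows.

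1. Form the empirical law $\mathcal P_n$ of the samples.
2. Choose any noiseless model $(\hat w,\hat\mu,\hat f)$ of complexity at most $M$ whose observed law $\hat{\mathcal P}$ satisfies
$$\Big|\sqrt{\hat{\mathcal P}(F)}-\sqrt{\mathcal P_n(F)}\Big|\le C_0D\sqrt{(\log n)/n}\quad\text{for all }F\in\mathcal F.\tag{3}$$
3. Extend $\hat f^{-1}$ to an $M$-Lipschitz map $\mathsf{enc}:\mathbb R^D\to\mathbb R^d$, which Kirszbraun's theorem permits, and output $\mathsf{enc}$.

## 4 Theoretical Analysis

We state the results here and prove them in the appendices. The first theorem says that the decoder (2) erases the relative positions of the blocks.

**Theorem 1.** *Suppose $\mu$ has gap at least $\Delta\ge2$ and all $\|\mu_i\|\le R$. Then $f_\mu$ has at most $2k^2$ pieces, is $5R^2$-bi-Lipschitz, and satisfies $\|f_\mu(0)\|\le2R$. For any weights and any $\sigma\ge0$, the input of an informed learner is within total variation distance*
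$$nk\,e^{-\Delta^2/8}$$
*of a law that is unchanged when the blocks of $\mu$ are translated separately.*

When every block is a singleton, separate translations can permute the means arbitrarily. This gives a direct conflict between the two jobs of hierarchical clustering.

**Corollary 1.** *Take $k\ge3$ equally weighted means at pairwise distances at least $\Delta\ge2$, and any rooted binary tree with these means as leaves. Assign the means to the components by a uniformly random permutation, and decode by (2) with singleton blocks and any $\sigma\ge0$. Let $p$ be the probability that the nearest-mean rule, applied to the true latent vectors, mislabels at least one of the $n$ samples.*

*For any three components, an informed learner identifies the two that merge first with probability at most $1/3+4p$. Moreover, $p\le nke^{-\Delta^2/8}$.*

The nearest-mean rule is the optimal labeling rule here. With the constant used in the proof in [17], the hypothesis of their Theorem 1 forces $\Delta\ge8\sqrt{\log n}$, and hence $p\le kn^{-7}$. Their Theorem 2 and Corollary 1 include that hypothesis. These guarantees therefore do not survive an unknown decoder, whatever algorithm is used.

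### 4.1 Intuition and Optimality

A sample of size $n$ populates the region $\Omega_\rho$ with $\rho\approx\sqrt{2\log n}$. Theorem 1 uses the freedom of the decoder outside this region. Inside it, the shape of the Gaussian density fixes the metric on each affine piece, and the Lipschitz condition stops neighboring pieces from moving against each other. The next theorem shows that every connected component of the region is rigid, even one that is only a chain of touching balls.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose the data come from a noiseless model of complexity at most $M$, that $0\le\rho\le M$, and that*
$$n\ge M^{Ckd}\,e^{\rho^2/2}.$$
*With probability at least $1-1/n$, the learner of Section 3.1 outputs a map $\mathsf{enc}$ such that, for each connected component $K$ of $\Omega_\rho$, some isometry $U_K$ of $\mathbb R^d$ satisfies*
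$$\|\mathsf{enc}(f(z))-U_K(z)\|\le1/M\qquad\text{for all }z\in K.$$

The exponents in Theorems 1 and 2 agree when $\Delta=2\rho$. They therefore determine the cost of each latent distance separately.

**Corollary 2.** *Fix weights, a configuration $\mu$, indices $i\ne j$, and an accuracy $0<\varepsilon\le(u_{ij}-2)/3$.*

*(a) In any noiseless model with this prior and complexity at most $M$, where $M\ge2/\varepsilon$, the distance between the encoded prototypes $i$ and $j$ is within $\varepsilon$ of $\|\mu_i-\mu_j\|$ with probability at least $1-1/n$, provided that $n\ge M^{Ckd}e^{u_{ij}^2/8}$.*

*(b) There are a two-block partition and a configuration $\mu'$ with all $\|\mu'_l-\mu_l\|\le3\varepsilon$ for which the following holds. An informed learner that estimates the distance between means $i$ and $j$ within $\varepsilon$, with probability at least $3/4$ under both $(\mu,f_\mu)$ and $(\mu',f_{\mu'})$, needs $n\ge e^{(u_{ij}-3\varepsilon)^2/8}/(4k)$.*

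For the tree of a BTGM, the cost is set by the second-largest scale. Once each half is rigid, the top split is known without measuring it.

**Corollary 3.** *Consider a BTGM with $h\ge2$ and $m\ge1$, and put $R=\|\mu_s\|$. Let $D\ge d+4$ and $M\ge\max\{100,\,D,\,2k^2,\,5R^2,\,2/(\alpha-1)\}$. A learner receives unlabeled samples and the prototypes in unknown order, and must output the planted tree on the prototypes. Let $n^*$ be the least sample size at which some learner succeeds with probability at least $3/4$ in every noiseless model with this prior and complexity at most $M$. Then*
$$\frac1{4k}\exp\Big(\frac{m^2\alpha^{2h-4}}2\Big)\ \le\ n^*\ \le\ M^{Ckd}\exp\Big(\frac{m^2\alpha^{2h-4}}2\Big).$$

For $\alpha=2$, $d=h$ and $M$ polynomial in $mk$, this reads
$$\log n^*=m^2k^2/32+O(k\log k\,\log(mk)).$$
The smallest BTGM tabulated in [17] has $h=3$, $\alpha=2$ and closest means at distance $8$. For that prior, the lower bound already exceeds $10^{12}$.

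The hardness does not depend on a bi-Lipschitz constant that grows with the separation. For $0<\theta<1$, divide the argument of the clip by $\theta\Delta^2/2$ and multiply the last $|\Pi|$ outputs in (2) by $R$. The proof of Theorem 1 then gives the exponent $(1-\theta)^2\Delta^2/8$ with bi-Lipschitz constant $1+8R^2/(\theta\Delta^2)$, which depends only on $\theta$ and the ratio $R/\Delta$.

We turn next to noise. The following obstruction needs no separation at all.

**Theorem 3.** *Fix any BTGM and any $\sigma>0$. There is a constant $C'$, depending only on these, such that for every $n\ge2$ and every permutation $\pi$ of $[h]$, some decoder $f:\mathbb R^d\to\mathbb R^d$ has the following properties.*

1. *It is a $C'$-bi-Lipschitz ReLU network with one hidden layer of width at most $C'\log^4n$, and $f(0)=0$.*
2. *For $j\le h$, coordinate $\pi(j)$ of $f(z)$ has the sign of $z_j$.*
3. *At noise level $\sigma$, the laws of $n$ unlabeled samples under $f$ and under the identity decoder are within total variation distance $1/n$.*

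Both decoders send the nearest-mean cells of the clusters onto the same $2^h$ orthants. Under the identity, the planted tree splits these orthants on coordinates $1,2,\dots,h$ in that order. Under $f$, it splits them on $\pi(1),\dots,\pi(h)$. An unsupervised learner thus needs $\exp(\Omega(W^{1/4}))$ samples to find even the top split when $h\ge2$ and decoders of width $W$ are allowed. These decoders have at most $(W+1)^d$ pieces, so without noise Theorem 2 places all the clusters, up to one isometry, using $\mathrm{poly}(W)$ samples.

### 4.2 Discussion

These are worst-case statements about decoders, and they do not contradict the experiments of [17]. A decoder that is close to an isometry leaves the tree visible in the raw data, and training may favor such decoders. Dendrogram purity can also be perfect whatever tree is placed above the clusters [12]. Our results show that when VaDE finds the right tree over well-separated clusters, the explanation must involve such an additional bias. Fitting an identifiable model well is not enough, and rescaling afterwards adds no information.

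## 5 Conclusion

We asked whether the latent-space guarantee for Ward's method can be made end-to-end. Under its own separation condition it cannot. For unit-covariance priors and noiseless, piecewise affine, bi-Lipschitz decoders, the leading exponent of the sample cost is one eighth of the squared single-linkage distance.

Several questions remain. Our learner is not computationally efficient, and we do not claim that the factor $M^{Ckd}$ or the power $1/4$ is optimal. We prove no upper bound for unequal covariances or for positive noise.

## A Proofs of the Theorems

We begin with four lemmas. The first three serve Theorem 2, and the fourth serves Theorem 3.

**Lemma 1 (Relative deviations).** *There is an absolute constant $C_0$ such that, for any law $\mathcal P$ on $\mathbb R^D$ and $n\ge2$ samples from it, (3) holds for $\hat{\mathcal P}=\mathcal P$ with probability at least $1-1/n$.*

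*Proof.* Let $\mathbb S$ be the growth function of $\mathcal F$. The Vapnik–Chervonenkis relative deviation inequalities [1, Theorem 5.1] state that, with probability at least $1-2\delta$, every $F\in\mathcal F$ satisfies
$$|\mathcal P(F)-\mathcal P_n(F)|\le2\sqrt{\max\{\mathcal P(F),\mathcal P_n(F)\}\,\frac{\log\mathbb S(2n)+\log(4/\delta)}{n}}.$$
Polynomials of degree at most two form a space of dimension $O(D^2)$, so Sauer's lemma gives $\log\mathbb S(2n)=O(D^2\log n)$. Take $\delta=1/(2n)$ and use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max\{x,y\}}$. ∎

**Lemma 2 (Few atoms cannot imitate a Gaussian).** *Let $S,\hat S$ be random variables in $[-1,1]$, where $\hat S$ takes at most $k$ values. Let $\beta>0$ and $0<\eta\le1$. If*
$$\big|\log\mathbb Ee^{t\hat S}-\log\mathbb Ee^{tS}-\beta t^2/2\big|\le\eta\quad\text{for all }t\in[0,1],$$
*then $\beta\le3\cdot10^4\,k^4\eta^{1/k}$.*

*Proof.* Let $Y=S+\sqrt\beta\,V$, where $V$ is an independent standard normal. The hypothesis gives $|\mathbb Ee^{tY}-\mathbb Ee^{t\hat S}|\le2e\eta$ on $[0,1]$. List the values of $\hat S$ as $s_1,\dots,s_k$, with repeats if necessary, and set
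$$p(y)=\prod_{j=1}^k\big(e^{y/(2k)}-e^{s_j/(2k)}\big)^2.$$
This is a linear combination of functions $e^{ty}$ with $t\in[0,1]$. The absolute values of its coefficients sum to at most $(1+e^{1/(2k)})^{2k}\le e4^k$. Since $p(\hat S)=0$, we get $\mathbb Ep(Y)\le2e^24^k\eta$.

The density of $Y$ is at most $(2\pi\beta)^{-1/2}$. Hence $Y$ lies within $\sqrt\beta/(2k)$ of some $s_j$ with probability less than $0.4$. Also, $Y\ge-1$ with probability at least $1/2$. So with probability at least $0.1$, the mean value theorem gives
$$|e^{Y/(2k)}-e^{s_j/(2k)}|\ge e^{-1/(2k)}\sqrt\beta/(4k^2)\quad\text{for every }j.$$
It follows that $\mathbb Ep(Y)\ge(10e)^{-1}\big(\beta/(16k^4)\big)^k$. Comparing the two bounds yields $\beta\le64k^4(20e^3\eta)^{1/k}$. ∎

**Lemma 3 (Rigidity).** *Take two noiseless models of complexity at most $M$ with the same $k,d,D$. Denote their decoders by $f,\hat f$ and their observed laws by $\mathcal P,\hat{\mathcal P}$. Let $0\le\rho\le M$, and suppose that*
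$$\sup_{F\in\mathcal F}\Big|\sqrt{\mathcal P(F)}-\sqrt{\hat{\mathcal P}(F)}\Big|\le\gamma,\qquad\gamma^2\le M^{-2000kd}e^{-\rho^2/2}.$$
*Let $\mathsf{enc}$ be any $M$-Lipschitz extension of $\hat f^{-1}$. Then on each connected component of the first model's region $\Omega_\rho$, the map $g=\mathsf{enc}\circ f$ is within $1/M$ of an isometry of $\mathbb R^d$.*

*Proof.* Define $\hat g$ in the same way with the models exchanged. Both $g$ and $\hat g$ are $M^2$-Lipschitz. Since $\mathsf{enc}(\hat f(0))=0$, we have $\|g(z)\|\le M^2(\|z\|+2)$.

Let $q,\hat q$ be the latent densities. The gradients of their logarithms at $z$ have norm at most $\|z\|+M$. Consequently,
$$\log q,\ \log\hat q\ \text{ and }\ \log(\hat q\circ g)\ \text{ are $M^9$-Lipschitz on }\mathsf B(0,2M^4).\tag{4}$$
We make no attempt to optimize exponents, and we use $M\ge100$ freely. Set
$$\xi=M^{-40},\quad\tau=\xi^2,\quad\eta=\tau^{3k},\quad\delta=\eta^2,\quad q_0=M^{-6d}e^{-\rho^2/2}.$$
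The hypothesis implies $\gamma^2\le q_0\delta^{4d}$.

*Step 1: most points are far from the boundaries of pieces.* Let $K_a$ and $\hat K_b$ be the pieces of the two decoders, and put
$$K_{ab}=\{z\in K_a:f(z)\in\hat f(\hat K_b)\}.$$
The sets $K_a$ and $K_{ab}$ are closed and convex, and there are at most $2M^2$ of them. Call $z$ *regular* if $\mathsf B(z,2\tau)$ meets none of their boundaries. Each of the sets then either contains this ball or is disjoint from it. We claim that, for any $x$ and for $v$ uniform in $[-\xi,\xi]^d$,
$$\Pr(x+v\text{ is not regular})\le M^4\xi.\tag{5}$$

Suppose $z$ is within $2\tau$ of a boundary point $y$ of a closed convex set $K$. Then $z$ lies in the convex set $K^+=K+\mathsf B(0,2\tau)$. Moving from $z$ by $5\tau$ along the outer normal of a supporting hyperplane at $y$ leaves $K^+$. The convex hull of the $2d$ points $z\pm5\sqrt d\,\tau e_i$ contains $\mathsf B(z,5\tau)$, so one of these points is outside $K^+$.

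For a fixed index and sign, the points $z\in K^+$ with this property occupy length at most $5\sqrt d\,\tau$ on each line parallel to $e_i$. The probability in (5) is therefore at most $2M^2\cdot2d\cdot5\sqrt d\,\tau/(2\xi)\le M^4\xi$.

*Step 2: $g$ barely expands at regular points.* Let $z$ be regular, with $\|z\|\le M^4+1$ and $q(z)\ge q_0$. The ball $\mathsf B(z,2\tau)$ lies in some $K_a$. For $z'\in\mathsf B(z,\tau)$, the set $F=f(\mathsf B(z',\delta))$ therefore belongs to $\mathcal F$.

The ball $\mathsf B(z',\delta)$ has volume at least $(2\delta/\sqrt d)^d\ge2\delta^{2d}$, and $q\ge q_0/2$ on it by (4). Thus $\mathcal P(F)\ge q_0\delta^{2d}$, so that $\gamma\le\delta\sqrt{\mathcal P(F)}$ and
$$|\log\hat{\mathcal P}(F)-\log\mathcal P(F)|\le4\delta.$$
In particular, $F$ meets the image of $\hat f$. So $\mathsf B(z,2\tau)$ meets some $K_{ab}$ and, by regularity, lies inside it. On this ball, $\hat f\circ g=f$, and $g$ is affine with a linear part $A$ whose singular values lie in $[M^{-2},M^2]$.

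By injectivity of the decoders,
$$\mathcal P(F)=\int_{\mathsf B(z',\delta)}q,\qquad\hat{\mathcal P}(F)=|\det A|\int_{\mathsf B(z',\delta)}\hat q\circ g.$$
Using (4) again, we obtain for every $z'\in\mathsf B(z,\tau)$
$$\big|\log q(z')-\log\hat q(g(z'))-\log|\det A|\big|\le(4+2M^9)\delta\le\eta/2.\tag{6}$$

Let $\omega$ be a unit vector with $\|A\omega\|>1$. Expanding the Gaussian densities gives
$$\frac{q(z+t\tau\omega)}{q(z)}=e^{-t^2\tau^2/2}\,\mathbb Ee^{tS},\qquad\frac{\hat q(g(z)+t\tau A\omega)}{\hat q(g(z))}=e^{-t^2\tau^2\|A\omega\|^2/2}\,\mathbb Ee^{t\hat S}.$$
Here $S=\tau\langle\mu_c-z,\omega\rangle$ and $\hat S=\tau\langle\hat\mu_{\hat c}-g(z),A\omega\rangle$, where $c$ and $\hat c$ follow the posterior label distributions of the two models at $z$ and $g(z)$. Both variables lie in $[-1,1]$.

By (6), Lemma 2 applies with $\beta=\tau^2(\|A\omega\|^2-1)$. It gives $\|A\omega\|^2-1\le3\cdot10^4k^4\tau\le\xi$. In summary,
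$$\|A\|\le1+\xi,\qquad\hat g(g(z))=z,\qquad\hat q(g(z))\ge\tfrac12M^{-2d}q(z).\tag{7}$$

*Step 3: removing regularity.* Call $x$ *visible* if $\|x\|\le M^4$ and $q(x)\ge2q_0$. A shift $v\in[-\xi,\xi]^d$ has length at most $M\xi$. By (4), it changes $q$ and $\hat q\circ g$ at such a point by factors of at most $2$. By (5), some $z=x+v$ is regular. Applying (7) there shows that every visible $x$ satisfies
$$\|\hat g(g(x))-x\|\le M^6\xi,\qquad\hat q(g(x))\ge M^{-3d}q(x).\tag{8}$$

Now let $[x,y]$ be a segment of visible points, of length at most $1$. By (5) and Fubini's theorem, some shift $v$ makes all but an $M^4\xi$ fraction of the shifted segment regular. Along that segment, the derivative of $g$ has norm at most $1+\xi$ at regular points and at most $M^2$ almost everywhere else. Undoing the shift costs at most $2M^3\xi$. Hence
$$\|g(x)-g(y)\|\le\|x-y\|+M^7\xi.\tag{9}$$
Steps 1–3 also hold with the two models exchanged.

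*Step 4: local isometries.* Let $z_0\in\Omega_\rho$ and $r=M^{-12}$. We have $\|z_0\|\le2M$ and
$$q(z_0)\ge M^{-1}(2\pi)^{-d/2}e^{-\rho^2/2}\ge M^{4d}q_0.$$
By (8), $\hat q(g(z_0))\ge M^dq_0$. Also $\|g(z_0)\|\le3M^3$. So by (4), all of $\mathsf B(z_0,r)$ is visible for the first model, and all of $\mathsf B(g(z_0),M^2r)$ is visible for the second. The latter ball contains the image of the former. Applying (9) to both $g$ and $\hat g$, and using (8), we find
$$\big|\,\|g(x)-g(y)\|-\|x-y\|\,\big|\le\varepsilon:=2M^7\xi\qquad\text{for }x,y\in\mathsf B(z_0,r).$$

Put $G(x)=g(z_0+x)-g(z_0)$ for $\|x\|\le r$. Since $\varepsilon\le r$, polarization gives
$$|\langle G(x),G(y)\rangle-\langle x,y\rangle|\le8r\varepsilon.$$
Let $H$ be the matrix with columns $G(re_i)/r$. Then $\|H^\top H-I_d\|\le8d\varepsilon/r$ and $\|H^\top G(x)-x\|\le8d\varepsilon$. The orthogonal polar factor $O$ of $H$ satisfies $\|H-O\|\le\|H^\top H-I_d\|$. As $\|G(x)\|\le2r$, we get
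$$\|G(x)-Ox\|=\|O^\top G(x)-x\|\le24d\varepsilon\le M^9\xi.$$
Thus $g$ is within $M^9\xi$ of an isometry $U_{z_0}$ on $\mathsf B(z_0,r)$.

*Step 5: chaining.* Let $z_0,z_1\in\Omega_\rho$ be at distance at most $r/2$. The affine map $U_{z_0}-U_{z_1}$ is bounded by $2M^9\xi$ on $\mathsf B(z_0,r/2)$. Its linear part therefore has norm at most $4M^{21}\xi$, so the map is bounded by $M^{23}\xi$ on $\mathsf B(0,2M)$.

Any two points $z_0,z$ of one component of $\Omega_\rho$ are joined inside it by a polygonal path through the means, of length at most $2k\rho\le2M^2$. Divide this path into at most $M^{15}$ steps of length at most $r/2$. Summing over the steps gives
$$\|g(z)-U_{z_0}(z)\|\le M^9\xi+M^{38}\xi\le1/M.\qquad∎$$

**Lemma 4 (Matching moments with bounded slopes).** *Let $p,p^*$ be $\kappa$-Lipschitz probability densities on $[0,1]$ with values in $[1/\kappa,\kappa]$. For every integer $N\ge1$, there is an increasing piecewise linear bijection $\psi$ of $[0,1]$, with $O_\kappa(N^3)$ pieces and slopes in $[1/(2\kappa^2),2\kappa^2]$, such that the image of $p$ under $\psi$ has the same first $N$ moments as $p^*$.*

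*Proof.* Implied constants depend only on $\kappa$. Let $\mathcal V$ be the compact convex set of polynomials $v$ of degree at most $N$ with $\int_0^1v=0$ and $\|v\|_\infty\le1/(2\kappa)$. Markov's inequality for polynomials gives $\|v'\|_\infty\le2N^2\|v\|_\infty\le N^2$. Hence $p^*+v$ is an $O(N^2)$-Lipschitz probability density with values in $[1/(2\kappa),2\kappa]$.

Let $T_v$ be the increasing map that carries $p$ to $p^*+v$. Its derivative $p/((p^*+v)\circ T_v)$ lies in $[1/(2\kappa^2),2\kappa^2]$ and is $O(N^2)$-Lipschitz. Let $\psi_v$ interpolate $T_v$ linearly on $Q$ equal intervals. Its slopes lie in the same range, and
$$|\psi_v-T_v|=O(1/Q),\qquad|\psi_v'-T_v'|=O(N^2/Q).$$
The density $p_v$ of the image of $p$ under $\psi_v$ therefore satisfies, almost everywhere,
$$p_v(\psi_v(z))=\frac{p(z)}{\psi_v'(z)}=(p^*+v)(T_v(z))+O(N^2/Q)=(p^*+v)(\psi_v(z))+O(N^2/Q).$$
So the error $E_v=p_v-p^*-v$ has integral zero and $\|E_v\|_\infty=O(N^2/Q)$.

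Let $\Lambda$ be the orthogonal projection of $L^2[0,1]$ onto polynomials of degree at most $N$. The $j$-th orthonormal Legendre polynomial is bounded by $\sqrt{2j+1}$, so Cauchy–Schwarz gives $\|\Lambda E_v\|_\infty\le(N+1)\|E_v\|_2$. For a suitable $Q=O(N^3)$, the map $v\mapsto-\Lambda E_v$ therefore sends $\mathcal V$ into itself.

This map is continuous, because $\Lambda p_v$ is determined by the moments $\int\psi_v^j\,p$ for $j\le N$, which are continuous in $v$. Brouwer's theorem provides a fixed point. At that point, $\Lambda(p_v-p^*)=v+\Lambda E_v=0$, as required. ∎

**Proof of Theorem 1.** For $i$ and $j$ in different blocks, consider the polyhedron on which $\mu_i$ is a nearest mean and $\mu_j$ is a nearest mean outside the block $B$ of $i$. There $\lambda_B=\min\{1,\ell_j-\ell_i\}$, and the other coordinates of $\lambda$ vanish. Cutting along $\ell_j-\ell_i=1$ gives at most $2k^2$ pieces in total.

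On each piece, the gradient of $\lambda_B$ has norm at most $2R$. Since $f_\mu$ is continuous and $R\ge\Delta/2\ge1$, its Lipschitz constant is at most $1+2R^2+2R\le5R^2$. Also $\|f_\mu(0)\|\le\sqrt{R^2+1}\le2R$.

For the reverse Lipschitz bound, write $f_\mu(z)-f_\mu(z')=(y,y')$. Then $z-z'=y+\sum_By'_B\mu_B$, and $y'$ has at most two nonzero entries. Hence
$$\|z-z'\|\le\|y\|+\sqrt2R\|y'\|\le\sqrt{1+2R^2}\,\|f_\mu(z)-f_\mu(z')\|.$$

Now write $Z=\mu_c+V$ with $V\sim\mathcal N(0,I_d)$, and let $B$ be the block of $c$. Call the sample *bad* if $\ell_j(Z)-\ell_c(Z)<1$ for some $j\notin B$. For a sample that is not bad,
$$f_\mu(Z)=(\mu_c-\mu_B+V,\ e_B),\tag{10}$$
where $e_B$ is the coordinate vector of the block. Since $\Delta^2/2\ge1$, the same formula with $V=0$ gives the prototypes. The right side of (10) is unchanged when the blocks are translated separately.

Define an *ideal* input by using (10) for every sample and adding the same observation noise. It equals the real input unless some sample is bad. For $j\notin B$, the variable $\ell_j(Z)-\ell_c(Z)$ is normal given $c$, with mean $t^2/2$ and variance $t^2$, where $t=\|\mu_j-\mu_c\|\ge\Delta$. It is below $1$ with probability at most
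$$\tfrac12\exp\big(-\tfrac12(t/2-1/t)^2\big)\le\tfrac12e^{1/2}e^{-t^2/8}\le e^{-\Delta^2/8}.$$
A union bound over $j$ and the $n$ samples finishes the proof. ∎

**Proof of Theorem 2.** On the event of Lemma 1, the true model satisfies (3), so the learner has a model to choose. Any choice satisfies the first hypothesis of Lemma 3 with $\gamma^2=4C_0^2D^2(\log n)/n$.

Put $n_0=M^{Ckd}e^{\rho^2/2}$. Since $k,d,\rho\le M$, we have $\log n_0\le2CM^3$. The function $(\log n)/n$ decreases for $n\ge n_0$, so
$$\gamma^2\le8C_0^2C\,M^{5-Ckd}e^{-\rho^2/2}.$$
For a large absolute constant $C$, this is at most $M^{-2000kd}e^{-\rho^2/2}$, and Lemma 3 applies. ∎

**Proof of Theorem 3.** Let $\nu_a=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$, and use the same symbol for its density. The BTGM is the product $\nu_{a_1}\otimes\dots\otimes\nu_{a_h}\otimes\mathcal N(0,I_{d-h})$. We first treat one coordinate. Fix $a,a'>0$, and let implied constants depend on $a,a',\sigma$.

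Let $T$ be the increasing map that carries $\nu_a$ to $\nu_{a'}$. It is smooth and odd. The two laws can be coupled to differ by $|a-a'|$, so $|T(z)-z|\le|a-a'|$. The derivative $T'(z)$ is the ratio of the hazard rate of $\nu_a$ at $z$ to that of $\nu_{a'}$ at $T(z)$. By Mills' ratio, both rates are asymptotic to $z$ as $z\to\infty$. Thus $T'$ is bounded above and away from zero.

Take a large integer $N$, and cut $[0,2\sqrt N]$ into $2N$ intervals $J$ of length $N^{-1/2}$. Each $T(J)$ has length $\Theta(N^{-1/2})$, which we may assume is at most $\sigma$. Condition $\nu_a$ on $J$ and $\nu_{a'}$ on $T(J)$, and rescale both intervals to $[0,1]$. Since $|(\log\nu_a)'(z)|\le|z|+a$, and likewise for $a'$, the resulting densities have $O(1)$-Lipschitz logarithms. So Lemma 4 applies with $\kappa=O(1)$.

Undoing the rescaling gives a piecewise linear bijection $J\to T(J)$ that matches the first $N$ conditional moments. Join these maps, continue with slope $1$ beyond $2\sqrt N$, and extend to an odd function $\phi_{a,a'}$. It has $O(N^4)$ pieces, and its slopes are bounded above and away from zero.

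We next bound the effect of the noise. If $\varphi$ is the standard normal density, the Hermite polynomials satisfy
$$\varphi(x-y)=\varphi(x)\sum_{j\ge0}\mathrm{He}_j(x)\frac{y^j}{j!},\qquad\int|\mathrm{He}_j|\,\varphi\le\sqrt{j!}.$$
Consider two laws on an interval of length $\sigma$ with the same first $N$ moments. After rescaling to $[0,1]$, their higher moments differ by at most $1$. Their convolutions with $\mathcal N(0,\sigma^2)$ are thus within total variation distance $\sum_{j>N}(j!)^{-1/2}=O(e^{-N})$.

Apply this on each $T(J)$ and its reflection. The image of $\nu_a$ under $\phi_{a,a'}$ gives each such interval the same mass as $\nu_{a'}$ does. Both laws put mass $O(e^{-N})$ outside these intervals. After noise is added, they are therefore within total variation distance $O(e^{-N})$.

Finally, set $f(z)_{\pi(j)}=\phi_{a_j,a_{\pi(j)}}(z_j)$ for $j\le h$, and leave the other coordinates unchanged. A continuous piecewise linear function of one variable with $b$ breakpoints needs at most $b+2$ ReLU units in one hidden layer. So $f$ has width $O(N^4)$, has a bounded bi-Lipschitz constant, fixes the origin, and has the stated signs. By independence of the coordinates and the samples, the two laws in item 3 are within total variation distance $O(nhe^{-N})$. Taking $N=\lceil2\log n\rceil+O(1)$ completes the proof. ∎

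## B Proofs of the Corollaries

**Proof of Corollary 1.** With singleton blocks, the ideal input in the proof of Theorem 1 is independent of the permutation. Each of the three pairs is equally likely to merge first, so a learner given the ideal input is right with probability at most $1/3$. It remains to bound the probability that some sample is bad.

Let $\varepsilon$ be the probability that the nearest-mean rule mislabels one sample. A bad sample is either mislabeled, or correctly labeled with its two smallest values $\ell_i(Z)$ less than $1$ apart. Given any $Z$ of the latter kind, the posterior probability of the nearest mean is at most $e$ times that of the second nearest. It is therefore at most $e$ times the conditional probability of mislabeling. Hence a sample is bad with probability at most $(1+e)\varepsilon\le4\varepsilon$.

The function $\chi(x)=1-\max\{1-x,0\}^n$ is increasing and concave on $[0,\infty)$, and $\chi(0)=0$. So some sample is bad with probability at most $\chi(4\varepsilon)\le4\chi(\varepsilon)=4p$. Every mislabeled sample is bad, which gives $p\le nke^{-\Delta^2/8}$. ∎

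**Proof of Corollary 2.** Part (a) is Theorem 2 with $\rho=u_{ij}/2\le M$.

For (b), let $B=\{l:u_{il}<u_{ij}\}$. Then $i\in B$ and $j\notin B$, and the partition $\{B,[k]\setminus B\}$ has gap at least $u_{ij}$. Obtain $\mu'$ by translating the second block by $3\varepsilon$ in the direction of $\mu_j-\mu_i$. The distance to be estimated grows by $3\varepsilon$, so a successful learner forces total variation distance at least $1/2$ between its two inputs. Both configurations have gap at least $u_{ij}-3\varepsilon\ge2$. Theorem 1 then bounds this distance by $2nke^{-(u_{ij}-3\varepsilon)^2/8}$. ∎

**Proof of Corollary 3.** For the lower bound, partition the components into four blocks according to $(s_1,s_2)$. Compare (1) with
$$\mu'_s=(s_2a_1,\ s_1a_2,\ s_3a_3,\dots,s_ha_h,0,\dots,0).$$
This is the same set of means in a different order, and it arises from $\mu$ by translating the blocks. The top split is on $s_1$ in one model and on $s_2$ in the other. Both gaps equal $2a_2\ge2$, and both models given by Theorem 1 have complexity at most $M$. Success in both requires $2nke^{-a_2^2/2}\ge1/2$, which is the stated bound.

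For the upper bound, restrict step 2 of the learner to equally weighted models whose means $\hat\mu_1,\dots,\hat\mu_k$ are an ordering of the BTGM means, and for which $\hat f(\hat\mu_i)$ is the $i$-th given prototype. Output the planted tree of the chosen model. On the event of Lemma 1, the true model is eligible. As in the proof of Theorem 2, Lemma 3 then applies with $\rho=a_2$. Moreover, $g(\mu_i)=\hat\mu_i$ for every $i$.

Fix $2\le j\le h$. Two true means that differ in a single sign, in a position at least $j$, are at distance at most $2a_j\le2\rho$. They lie in one component of $\Omega_\rho$, so their fitted means are at distance at most $2a_j+2/M<2a_{j-1}$. The fitted means therefore agree in their first $j-1$ signs.

Such sign changes connect each true cluster at depth $j-1$. Each of these clusters thus lies inside a fitted cluster at the same depth, and equals it because the two have the same size. This holds for every $j$, so the trees coincide. Enlarging $C$ absorbs the rounding of the sample size. ∎
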